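\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\val}[1]{\left\langle #1 \right\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{One deletion suffices: a sharp Samuels--Feige inequality for independent non-negative random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-0.6in}

\begin{abstract}
In their work on rounding with knapsack constraints, Harris, Pensyl, Srinivasan and Trinh showed that a sum of $n$ independent non-negative random variables can, with constant probability, be brought down to its expectation by deleting $O(\sqrt n)$ terms. We prove that \emph{one} deletion suffices with probability $1/2$. For independent non-negative $X_1, \dots, X_n$ with arbitrary finite means and sum $S$,
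$$
\Pr \bigl( S - \max_i X_i \leq \E[S] \bigr) \geq 1/2 .
$$
Both the number of deletions and the constant $1/2$ are best possible. Consequently, independent selection in a partition system meets a single knapsack constraint up to one item with probability at least $1/2$, and every sum of independent $[0,1]$-valued variables has a median within $1$ of its mean. For every number $q \geq 1$ of deletions, we also determine the worst-case failure probability up to an additive $O(n^{-1/8})$.

The main tool is an exact decomposition of a product of two-point distributions into distributions supported on chains, whose tail probabilities are explicit contour integrals.
\end{abstract}

\section{Introduction}
Randomized rounding satisfies a budget constraint in expectation, and one then needs to know how often the budget is actually met. Suppose that the total cost is a sum $S = X_1 + \dots + X_n$ of independent non-negative terms, and that the budget is $\E[S]$. The probability that $S \leq \E[S]$ can be arbitrarily small, as a single Bernoulli variable with mean close to one shows. Some slack is needed. The terms may have unrelated scales and infinite variances, so it is not obvious in what unit the slack should be measured.

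Harris, Pensyl, Srinivasan and Trinh \cite{hpst} proposed to measure it in \emph{items}. They call a set a \emph{$q$-additive pseudo-solution} to a knapsack constraint if it fits in the budget once its $q$ heaviest items are discarded. Accordingly, let $S^{(q)}$ be the sum that remains after the $q$ largest of $X_1, \dots, X_n$ are deleted, and define
$$
\Delta(n,q) = \sup \Pr \bigl( S^{(q)} > \E[S] \bigr),
$$
where the supremum is over all independent non-negative $X_1, \dots, X_n$ with finite means. We have just seen that $\Delta(n,0) = 1$. The ``Samuels--Feige'' inequality of \cite[Theorem 2.1]{hpst} gives $\Delta(n,q) \leq \delta$ for some $q = O(\sqrt{n \log (1/\delta)})$. It controls the final rounding step in their multi-knapsack clustering algorithms.

For small fixed $\delta$, fair coins show that the order $\sqrt n$ is necessary. An algorithm that can repeat its trials, however, only needs a constant probability of success. We show that in this regime the dependence on $n$ disappears altogether.

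\subsection{Sharp deletion inequalities}
Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $X_1, \dots, X_n$ be independent non-negative random variables with finite means, and let $S$ be their sum. Then
$$
\Pr \bigl( S - \max_i X_i \leq \E[S] \bigr) \geq 1/2.
$$
\end{theorem}

The constant $1/2$ cannot be raised. For $n$ fair coins the probability tends to $1/2$, and it still does so if we delete $o(\sqrt n)$ terms. Thus, in the worst case, the first deletion is worth asymptotically as much as the first $o(\sqrt n)$ deletions together. Combining Theorem~\ref{thm:main} with a much simpler martingale argument gives the rest of the trade-off. Here $\overline \Phi$ is the upper tail of the standard normal distribution.

\begin{theorem}
\label{thm:allq}
For all integers $n, q \geq 1$, there holds
\begin{enumerate}
\item[(a)] $\Delta(n,q) \leq e^{-2q^2/n}$;
\item[(b)] $\bigl| \Delta(n,q) - \overline \Phi(2q/\sqrt n) \bigr| \leq O(n^{-1/8})$, with an absolute implied constant.
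\end{enumerate}
\end{theorem}

So the least $q$ with $\Delta(n,q) \leq \delta$ is exactly $1$ for $1/2 \leq \delta < 1$, and it is $(\tfrac12 + o(1)) \overline \Phi^{-1}(\delta) \sqrt n$ for fixed $\delta \in (0,1/2)$.

Theorem~\ref{thm:main} also bounds the sum itself, with nothing deleted.

\begin{corollary}
\label{cor:median}
Let $S$ be a sum of independent random variables $X_1, \dots, X_n$ with finite means.
\begin{enumerate}
\item[(a)] If the $X_i$ are non-negative, then $\Pr(S \leq \E[S] + t) \geq \tfrac12 \prod_i \Pr(X_i \leq t)$ for every $t \geq 0$.
\item[(b)] If the $X_i$ take values in $[0,1]$, then $S$ has a median within distance $1$ of $\E[S]$.
\end{enumerate}
\end{corollary}

Section~\ref{sec:apps} gives the consequences for knapsack rounding and for sampling. We stress that all our results require independence, whereas the inequality of \cite{hpst} also covers negatively associated variables. We do not determine $\Delta(n,q)$ exactly for finite $n$.

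\subsection{Comparison with earlier inequalities}
There are two lines of work to compare with. The first measures slack in units of the largest \emph{mean}. Feige \cite{feige} showed that $\Pr(S \leq \E[S] + \max_i \E[X_i]) \geq 1/13$ and conjectured the constant $1/e$; this is closely tied to an older conjecture of Samuels \cite{samuels}. After intermediate improvements (e.g., \cite{hzz, garnett}), Feige's conjecture was proved by Fu et al.\ \cite{fu} and by Nie \& Wei \cite{niewei}. Samuels' conjecture was proved by Ling \cite{ling} and refined by Han \& Nie \cite{hannie}.

These results imply Theorem~\ref{thm:main} with $1/e$ in place of $1/2$: delete the variable of largest mean, and apply Feige's inequality to the others. No rule that fixes the deleted variable in advance can do better, as one sees from variables that equal $n+1$ with probability $1/(n+1)$ and vanish otherwise. The two problems also have different extremal examples. In Feige's problem, the good event is that no variable is large. Theorem~\ref{thm:main} is tight in the central limit regime, so its proof cannot afford to lose any constant.

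The second line concerns medians. Jogdeo \& Samuels \cite{js} proved Corollary~\ref{cor:median}(b) for $\{0,1\}$-valued variables, and Hamza \cite{hamza} found the best distance, $\ln 2$, for binomial and Poisson distributions. For general bounded variables, the Berry--Esseen theorem gives a larger constant than $1$. We have not found Corollary~\ref{cor:median}(b) in the literature.

\subsection{Chains and contour integrals}
It suffices to treat two-point variables, so an outcome is the set of variables that take their upper value. Our starting point is the proof by Vlassis \& Thomas \cite{vt} that Gaffke's test \cite{gaffke} for a common bound on the means is valid. They dominate the product distribution by distributions on maximal chains of sets. They insert the variables into a chain one at a time, at a random position, and they use a total-positivity inequality to justify the insertion. We follow this scheme.

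Our version differs in two ways. First, the decomposition is an identity and not just a domination. Second, each variable may be given its own mean, provided that all the means lie in a gap between the lower values and the upper values. This freedom is what lets us reach a single deletion. We create the gap by merging variables of small range. The tail probabilities along a chain are then contour integrals of rational functions, and we bound the relevant one by $1/2$ by deforming it into an oscillatory integral of known sign.

\subsection{Notation}
A \emph{centered two-point variable} $Z_i$ takes the values $-\gamma_i < 0 < \beta_i$ and has mean zero. Its \emph{range} is $w_i = \beta_i + \gamma_i$. It is \emph{up} when it equals $\beta_i$, which has probability $p_i = \gamma_i / w_i$. We write $\ii = \sqrt{-1}$.

\subsection{Organization}
Section~\ref{sec:twopoint} gives the reduction to two-point variables. Section~\ref{sec:config} introduces the contour integrals, and Section~\ref{sec:half} gives a condition under which they are at most $1/2$. Section~\ref{sec:chains} develops the chain decomposition. Sections~\ref{sec:main} and \ref{sec:allq} prove Theorems~\ref{thm:main} and \ref{thm:allq}. Section~\ref{sec:apps} contains the applications.

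\section{Reduction to weighted Bernoulli variables}
\label{sec:twopoint}

\begin{proposition}
\label{prop:reduce}
To prove an upper bound on $\Delta(n,q)$, it suffices to consider at most $n$ variables of the form $X_i = w_i B_i$, where $w_i > 0$ and $B_i$ is Bernoulli with mean $p_i \in (0,1)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{tech:mix}, each $X_i$ is a mixture of non-negative variables that have the same mean and take at most two values. Condition on the mixture components. This preserves independence and $\E[S]$.

Now subtract from each variable its smaller value $\ell_i \geq 0$. This lowers $\E[S]$ by $\sum_i \ell_i$ and lowers $S^{(q)}$ by at most that amount, so the event $S^{(q)} > \E[S]$ can only grow. Finally, discard the variables that are identically zero.
\end{proof}

\section{Configurations and their values}
\label{sec:config}

\begin{definition}[Configuration]
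A \emph{configuration} consists of three finite multisets of real numbers, called \emph{lows}, \emph{pivots} and \emph{highs}. We require $a \leq \mu$, $\mu \leq b$ and $a < b$ for all lows $a$, pivots $\mu$ and highs $b$. The lows and highs together are the \emph{nodes}. We denote the configuration by its rational function
$$
Q(z) = \frac{\prod_{\text{pivots } \mu} (z - \mu)}{\prod_{\text{nodes } u} (z - u)}.
$$
Its \emph{excess} is the number of nodes minus the number of pivots. Its \emph{value} $\val{Q}$ is the sum of the residues of $Q$ at the lows; that is, $\val{Q} = \frac{1}{2 \pi \ii} \oint Q(z)\, dz$ along a circle that encloses all the lows and none of the highs.
\end{definition}

Whenever we combine several configurations, all their lows will lie to the left of all their highs. One circle then serves for all of them, so $\val{\cdot}$ is linear. If a pivot equals a node, we can \emph{cancel} the pair without changing the excess or the value. A configuration with no such pair is \emph{reduced}.

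We will repeatedly use the partial-fraction identity
\begin{equation}
\label{eq:pf}
\frac{z - \mu}{(z-a)(z-b)} = \frac{p}{z-a} + \frac{1-p}{z-b}, \qquad \text{where } p = \frac{\mu - a}{b-a}.
\end{equation}
It can be read as a duel between a low $a$ and a high $b$, which uses up the pivot $\mu$ and eliminates $b$ with probability $p$, and $a$ otherwise. For excess $1$, the value is the probability that the last survivor is a low. When all the pivots are equal, this is the gladiator game of \cite{kln}; see also \cite{rsy}.

\begin{proposition}
\label{prop:pos}
Let $Q$ be a configuration.
\begin{enumerate}
\item[(a)] If $Q$ has excess $1$, then $\val{Q} = 0$ when there are no lows, and $\val{Q} = 1$ when there are no highs.
\item[(b)] If $Q$ has excess $2$, then $-\val{Q} \geq 0$. Equality holds when there are no lows or no highs. The inequality is strict when $Q$ is reduced and has both a low and a high.
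\end{enumerate}
\end{proposition}
\begin{proof}
The sum of all the residues of $Q$ is $1$ for excess $1$, and $0$ for excess $2$. This settles the cases with no lows or no highs.

For the rest of (b), we induct on the number of pivots. With no pivots, we have $-\val{Q} = 1/(b-a) > 0$. Otherwise, Eq.~(\ref{eq:pf}) writes $Q$ as a convex combination of two configurations with one pivot fewer. Since $Q$ has at least three nodes, at least one of these two still has both a low and a high. If $Q$ is reduced, both coefficients are positive.
\end{proof}

For a configuration $R$ of excess $0$ and additional nodes $u, v$, we define
$$
F_R(u) = \val{\frac{R}{z-u}}, \qquad D_R(u,v) = - \val{\frac{R}{(z-u)(z-v)}}.
$$
Each additional node is designated as a low or a high, and adding the nodes must again give a configuration. Then
\begin{equation}
\label{eq:FD}
F_R(u) - F_R(v) = (v-u) D_R(u,v), \qquad D_R(u,v) \geq 0.
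\end{equation}

The next inequality is the basis of both Section~\ref{sec:half} and Section~\ref{sec:chains}. Its proof uses the path-switching argument of Karlin \& McGregor \cite{km}.

\begin{lemma}
\label{lem:tp}
Let $R$ have excess $0$, and suppose that adding the lows $u, a$ and the highs $v, b$ to $R$ gives a configuration. Then
$$
D_R(u,a) \, D_R(v,b) \leq D_R(u,b) \, D_R(v,a).
$$
\end{lemma}
\begin{proof}
Let $R$ have lows $a_1, \dots, a_s$, highs $b_1, \dots, b_r$ and pivots $\mu_1, \dots, \mu_{r+s}$. Set $a_0 = u$, $a_{s+1} = a$, $b_0 = v$ and $b_{r+1} = b$. Consider lattice paths in the rectangle $0 \leq i \leq s+1$, $0 \leq j \leq r+1$. For $1 \leq i+j \leq r+s$, give the step from $(i,j)$ to $(i,j+1)$ the weight
$$
p_{ij} = \frac{\mu_{i+j} - a_i}{b_j - a_i} \in [0,1],
$$
and give the step from $(i,j)$ to $(i+1,j)$ the weight $1 - p_{ij}$. The weight of a path is the product of the weights of its steps.

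Fix an endpoint $(i^*,j^*) \in \{ (s+1,r), (s,r+1) \}$. Let $-G(i,j)$ be the value of the configuration with lows $a_i, \dots, a_{i^*}$, highs $b_j, \dots, b_{j^*}$ and pivots $\mu_{i+j}, \dots, \mu_{r+s}$. This has excess $2$. So $G(i,j) = 0$ if $i > i^*$ or $j > j^*$, and $G(i^*,j^*) = 1/(b_{j^*} - a_{i^*})$. At the other points, Eq.~(\ref{eq:pf}) gives
$$
G(i,j) = p_{ij} G(i,j+1) + (1 - p_{ij}) G(i+1,j).
$$
Hence $(b_{j^*} - a_{i^*}) G(i,j)$ is the total weight of the paths from $(i,j)$ to $(i^*,j^*)$.

The starting points $(0,1)$ and $(1,0)$ correspond to adding $u$ and $v$ to $R$, respectively. The endpoints $(s+1,r)$ and $(s,r+1)$ correspond to adding $a$ and $b$. Up to a common positive factor, the left side of the claimed inequality is therefore the total weight of the pairs of paths
$$
(0,1) \to (s+1,r), \qquad (1,0) \to (s,r+1),
$$
and the right side is the total weight of the pairs with the endpoints exchanged.

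In a pair of the first kind, the difference between the first coordinates goes from $-1$ to $1$ in steps of size at most one, so the paths meet. Exchanging their continuations after the first meeting is a weight-preserving injection into the pairs of the second kind.
\end{proof}

\begin{corollary}
\label{cor:convex}
Let $Q$ be a reduced configuration of excess $1$ with at least one low. For $t$ larger than all its lows and pivots, let $\rho(t) = -\val{Q/(z-t)}$, where $t$ is added as a high. Then $\rho$ is positive and $1/\rho$ is convex.
\end{corollary}
\begin{proof}
Positivity follows from Proposition~\ref{prop:pos}. Let $h_k = -\val{Q/(z-t)^k}$, so that $\rho = h_1$, $\rho' = h_2$ and $\rho'' = 2h_3$. Let $a$ be the largest low of $Q$, and let $d = t - a > 0$.

Apply Lemma~\ref{lem:tp} to $R = Q \cdot (z-a)^2/(z-t)$, with additional lows $a,a$ and additional highs $t,t$. Since $\frac{z-a}{z-t} = 1 + \frac{d}{z-t}$, this gives
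$$
h_1 (h_1 + 2 d h_2 + d^2 h_3) \leq (h_1 + d h_2)^2.
$$
Thus $h_1 h_3 \leq h_2^2$, and $(1/\rho)'' = 2(h_2^2 - h_1 h_3)/\rho^3 \geq 0$.
\end{proof}

\section{A median inequality for configurations}
\label{sec:half}
For a configuration $Q$ of excess $1$, we define its \emph{center} $\xi(Q)$ to be the sum of the nodes minus the sum of the pivots. Cancellation does not change the center. Translating the whole configuration translates the center by the same amount and leaves the value unchanged. The goal of this section is the following bound.

\begin{theorem}
\label{thm:half}
Let $Q$ be a configuration of excess $1$, and let $c$ be a real number such that
\begin{enumerate}
\item[(H1)] every low is less than $c$, and every pivot is at most $c$;
\item[(H2)] $a + b \leq 2c$ for every low $a$ and every high $b$;
\item[(H3)] $\xi(Q) \geq c$.
\end{enumerate}
Then $\val{Q} \leq 1/2$.
\end{theorem}

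The proof has two parts. We first treat two special families by Fourier inversion. We then deform an arbitrary configuration into one of them without decreasing its value.

\begin{lemma}
\label{lem:fourier}
Let $Q$ have excess $1$, at least one low, and $\xi(Q) \geq 0$. Suppose that its lows lie in $(-\infty,-1]$, its pivots in $[-1,0]$ and its highs in $(0,1]$. If all the highs equal $1$, or all the pivots equal $0$, then $\val{Q} \leq 1/2$.
\end{lemma}
\begin{proof}
The imaginary axis separates the lows from the highs. Close it with a large semicircle on the left, which contributes $1/2$ in the limit because $Q(z) = 1/z + O(|z|^{-2})$. This gives
$$
\val{Q} = \frac12 + \frac1\pi \int_0^\infty \operatorname{Re} Q(\ii y) \, dy.
$$
Substitute $y = \cot t$ with $0 < t < \pi/2$. For real $x$, we have $\ii y - x = \frac{\ii}{\sin t} \, r_x(t) e^{\ii \phi_x(t)}$, where
$$
r_x(t)^2 = 1 + (x^2 - 1) \sin^2 t, \qquad \phi_x(t) = \arctan(x \tan t), \qquad \phi_x'(t) = x / r_x(t)^2.
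$$
Therefore
\begin{equation}
\label{eq:osc}
\val{Q} = \frac12 - \frac1\pi \int_0^{\pi/2} \frac{H(t)}{\sin t} \sin \Theta(t) \, dt, \qquad H = \frac{\prod_\mu r_\mu}{\prod_u r_u}, \qquad \Theta = \sum_u \phi_u - \sum_\mu \phi_\mu,
\end{equation}
where $u$ ranges over the nodes and $\mu$ over the pivots.

The function $r_x$ is non-decreasing if $|x| \geq 1$ and non-increasing if $|x| \leq 1$. It follows that $\phi_a'$, $\phi_b'$ and $-\phi_\mu'$ are non-decreasing for every low $a$, high $b$ and pivot $\mu$. Also, $\Theta(0) = 0$ and $\Theta'(0) = \xi(Q) \geq 0$. So $\Theta'$ is non-negative and non-decreasing.

Next, we claim that $H$ is non-increasing. The factors $1/r_a$ and $r_\mu$ are non-increasing. If all the highs equal $1$, then they have $r_b = 1$. If instead all the pivots equal $0$, pair each high $b$ with a distinct pivot, which is possible because there is at least one low. The pair contributes $r_0/r_b = (1 + b^2 \tan^2 t)^{-1/2}$, which is non-increasing. This proves the claim.

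Since $\Theta$ is analytic, either it vanishes identically or $\Theta' > 0$ on $(0,\pi/2)$. In the first case, the integral in Eq.~(\ref{eq:osc}) is zero. In the second case, the substitution $s = \Theta(t)$ turns it into the integral of $f(s) \sin s$ over an interval starting at $0$, where $f = H/(\Theta' \sin t)$ is non-negative and non-increasing. This integral converges absolutely, because the integrand in Eq.~(\ref{eq:osc}) is bounded. By Proposition~\ref{tech:osc}, it is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Translate so that $c = 0$, and induct on the number of pivots. Cancellation preserves (H1)--(H3), so we may assume that $Q$ is reduced. If there are no lows, the value is $0$. If there were no highs, then pairing each pivot with a low would give $\xi(Q) < 0$, contrary to (H3). So $Q$ has a low, a high, and hence a pivot. Rescale so that the largest low is $-1$. The pivots then lie in $(-1,0]$, and the highs are at most $1$ by (H2).

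Suppose that there is a high $b < 1$ and a pivot $\mu < 0$. Let $Q_\epsilon$ be obtained by moving these two points to $b + \epsilon$ and $\mu + \epsilon$. This preserves the center. We allow all $\epsilon$ such that
\begin{itemize}
\item $\mu + \epsilon$ lies in $[-1,0]$ and is at most every other high; and
\item $b + \epsilon$ is at most $1$ and is at least every other pivot.
\end{itemize}
These values form a compact interval with $0$ in its interior. Throughout this interval, $Q_\epsilon$ is a configuration satisfying (H1)--(H3).

Let $P$ be $Q$ with $b$ and $\mu$ removed, and let $\rho(t) = -\val{P/(z-t)}$. Then
$$
\val{Q_\epsilon} = \val{P \cdot \Bigl( 1 + \frac{b - \mu}{z - b - \epsilon} \Bigr)} = \val{P} - (b - \mu) \rho(b + \epsilon).
$$
By Corollary~\ref{cor:convex}, the function $\rho(b+\epsilon)$ is quasi-concave in the interior of our interval. It is continuous on the whole interval, so it attains its minimum at an endpoint. Moving to that endpoint does not decrease the value.

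At the endpoint, either a pivot equals a node, or one more high equals $1$, or one more pivot equals $0$. In the first case we are done by induction. Otherwise we repeat the step. After finitely many steps, we have a reduced configuration in which all the highs equal $1$ or all the pivots equal $0$. Either way its highs are positive, and Lemma~\ref{lem:fourier} applies.
\end{proof}

\section{Decomposing a product distribution into chains}
\label{sec:chains}
Consider a finite family of triples $(a_i, \mu_i, b_i)$, indexed by $i \in I$. We call it \emph{separated} if $a_i < \mu_j < b_k$ for all $i,j,k \in I$. Let $p_i = (\mu_i - a_i)/(b_i - a_i)$. This is the probability of the value $b_i$ for a variable on $\{a_i, b_i\}$ with mean $\mu_i$.

For $A \subseteq I$, let $R_A$ be the configuration with highs $b_i$ for $i \in A$, lows $a_i$ for $i \notin A$, and pivots $\mu_i$ for all $i \in I$. It has excess $0$.

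A \emph{chain} $\C$ on $I$ is a sequence $\emptyset = C_0 \subset C_1 \subset \dots \subset C_N = I$, where $N = |I|$ and $C_j = C_{j-1} \cup \{k_j\}$. For $1 \leq j \leq N$, set $u_j = a_{k_j}$ and $v_{j-1} = b_{k_j}$. Let $u_0$ be any admissible additional low, and $v_N$ any admissible additional high. We define configurations $Q_0, \dots, Q_{N+1}$ of excess $1$ by
\begin{equation}
\label{eq:edges}
Q_j = \frac{R_{C_j}}{z - u_j}, \qquad Q_{j+1} = \frac{R_{C_j}}{z - v_j} \qquad \text{for } 0 \leq j \leq N.
\end{equation}
The two formulas agree where they overlap, since in both of them $k_j$ contributes both of its nodes to $Q_j$.

Let $\tau_j = \val{Q_j}$. By Proposition~\ref{prop:pos} and Eq.~(\ref{eq:FD}), we have $1 = \tau_0 \geq \tau_1 \geq \dots \geq \tau_{N+1} = 0$, whatever the choice of $u_0$ and $v_N$.

\begin{definition}[Chain distribution]
The distribution $\nu_\C$ gives probability $\tau_j - \tau_{j+1}$ to the set $C_j$. Equivalently, a random set $\bA \sim \nu_\C$ has $\Pr(\bA \supseteq C_j) = \tau_j$.
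\end{definition}

\begin{theorem}
\label{thm:chains}
For a separated family, the distribution of the random set that contains each $i \in I$ independently with probability $p_i$ is a convex combination of chain distributions on $I$.
\end{theorem}

This follows by induction on $|I|$ from the next lemma, which we will also use on its own.

\begin{lemma}
\label{lem:insert}
Let the family indexed by $I \cup \{h\}$ be separated, where $h \notin I$, and let $\C$ be a chain on $I$. Draw a set from $\nu_\C$, and add $h$ to it independently with probability $p_h$. The resulting distribution is a convex combination of chain distributions on $I \cup \{h\}$.
\end{lemma}
\begin{proof}
Write $a, \mu, b, p$ for $a_h, \mu_h, b_h, p_h$, and take $u_0 = a$ and $v_N = b$. For $0 \leq j \leq N+1$, define
$$
D_j^- = -\val{\frac{Q_j}{z-a}}, \qquad D_j^+ = -\val{\frac{Q_j}{z-b}}, \qquad \eta_j = \frac{p D_j^-}{p D_j^- + (1-p) D_j^+}.
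$$
By Proposition~\ref{prop:pos}, the denominator is positive, $\eta_0 = 0$ and $\eta_{N+1} = 1$. Lemma~\ref{lem:tp}, applied to $R_{C_j}$ with lows $u_j, a$ and highs $v_j, b$, gives $D_j^- D_{j+1}^+ \leq D_j^+ D_{j+1}^-$. Hence $\eta_j \leq \eta_{j+1}$.

We can therefore choose a random $J \in \{0, \dots, N\}$ with $\Pr(J < j) = \eta_j$. Draw $\bA$ from the distribution of the chain
$$
C_0, \ \dots, \ C_J, \ C_J \cup \{h\}, \ \dots, \ C_N \cup \{h\}.
$$
We will show that $\bA$ has the required distribution. The tail probabilities of this chain are, in order, $\tau_0^-, \dots, \tau_J^-, \kappa_J, \tau_{J+1}^+, \dots, \tau_{N+1}^+$, where
\begin{gather*}
\tau_j^- = \val{Q_j \frac{z-\mu}{z-a}} = \tau_j + (b-a) p D_j^-, \qquad
\tau_j^+ = \val{Q_j \frac{z-\mu}{z-b}} = \tau_j - (b-a)(1-p) D_j^+, \\
\kappa_j = \val{R_{C_j} \frac{z-\mu}{(z-a)(z-b)}}.
\end{gather*}

First, the definition of $\eta_j$ gives
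$$
\Pr(\bA \supseteq C_j) = (1 - \eta_j) \tau_j^- + \eta_j \tau_j^+ = \tau_j.
$$
So $\bA \cap I$ has distribution $\nu_\C$. Second, by considering the cases $J < j$ and $J = j$, we get
\begin{align}
\Pr(\bA = C_j \cup \{h\}) &= \eta_j (\tau_j^+ - \tau_{j+1}^+) + (\eta_{j+1} - \eta_j)(\kappa_j - \tau_{j+1}^+) \notag \\
&= \eta_j (\tau_j^+ - \kappa_j) - \eta_{j+1} (\tau_{j+1}^+ - \kappa_j). \label{eq:mass}
\end{align}

To evaluate this, write $R = R_{C_j}$, and let $(\ell, x)$ be either $(j, u_j)$ or $(j+1, v_j)$. Then $Q_\ell = R/(z-x)$ by Eq.~(\ref{eq:edges}), and Eq.~(\ref{eq:pf}) gives
$$
\tau_\ell^+ - \kappa_j = (x - a) \val{Q_\ell \frac{z-\mu}{(z-a)(z-b)}} = (a - x) \bigl( p D_\ell^- + (1-p) D_\ell^+ \bigr).
$$
Multiplying by $\eta_\ell$ and using Eq.~(\ref{eq:FD}), we obtain
$$
\eta_\ell (\tau_\ell^+ - \kappa_j) = p (a-x) D_R(x,a) = p \bigl( \tau_\ell - F_R(a) \bigr).
$$
The terms $F_R(a)$ cancel in Eq.~(\ref{eq:mass}), leaving $\Pr(\bA = C_j \cup \{h\}) = p (\tau_j - \tau_{j+1})$, as required.
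\end{proof}

\section{One deletion: Proof of Theorem~\ref{thm:main}}
\label{sec:main}
Let us outline the argument. Along a chain, the probability of a bad event is at most the tail probability of the first bad set, and we bound this tail by Theorem~\ref{thm:half}. That requires a wide gap between the lows and the highs, which variables of small range would prevent. We merge such variables until at most one is left. The leftover variable and the variable of largest mean each need some extra care.

\subsection{A bound for a single chain}
Fix $\theta > 0$ and let $g = \theta/2$. Let $Z_i$, for $i \in I$, be centered two-point variables satisfying
\begin{equation}
\label{eq:regular}
w_i \geq g, \qquad \gamma_i \leq \theta.
\end{equation}
We associate with them the triples
$$
\mu_i = p_i g, \qquad a_i = \mu_i - \gamma_i = -p_i (w_i - g), \qquad b_i = \mu_i + \beta_i = g + (1 - p_i)(w_i - g).
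$$
These satisfy $a_i \leq 0 < \mu_i < g \leq b_i \leq w_i$. So the family is separated, and $(\mu_i - a_i)/(b_i - a_i) = p_i$. For $A \subseteq I$, define
$$
Z(A) = \sum_{i \in A} \beta_i - \sum_{i \in I - A} \gamma_i, \qquad L(A) = \max \bigl( \{\theta\} \cup \{ w_i \mid i \in A \} \bigr).
$$

Let $Z_0$ be one further variable. It is either a centered two-point variable with range $w_0 \leq g$, or identically zero, in which case we set $\beta_0 = 0$.

\begin{lemma}
\label{lem:cut}
Let $\C$ be a chain on $I$, and let $\bA \sim \nu_\C$ be independent of $Z_0$.
\begin{enumerate}
\item[(a)] If a set $C$ of the chain has $Z(C) + \beta_0 > L(C)$, then
$$
\Pr(\bA \supsetneq C) + \Pr \bigl( \bA = C \text{ and } Z(C) + Z_0 > L(C) \bigr) \leq 1/2.
$$
\item[(b)] There holds $\Pr \bigl( Z(\bA) + Z_0 > L(\bA) \bigr) \leq 1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) follows by applying (a) to the first set that satisfies its hypothesis. If there is no such set, the probability is zero.

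For (a), let $C = C_j$, $L = L(C)$ and $R = R_C$. We have $j \geq 1$, because $Z(\emptyset) + \beta_0 \leq g < \theta$. So $u_j = a_k$ for some $k \in C$. Since $g \leq w_k \leq L$ and $\gamma_k \leq \theta$, we get
\begin{equation}
\label{eq:sentinel}
-u_j = \gamma_k \Bigl( 1 - \frac{g}{w_k} \Bigr) \leq \theta \Bigl( 1 - \frac{\theta}{2L} \Bigr) \leq \frac L2.
\end{equation}
The configuration $Q_j = R/(z - u_j)$ has lows at most $0$, pivots at most $g \leq L/2$, and highs at most $L$. Thus it satisfies (H1) and (H2) with $c = L/2$. Its center is $Z(C) + u_j$.

If $Z(C) > L$, then Eq.~(\ref{eq:sentinel}) gives (H3). The probability in (a) is at most $\tau_j = \val{Q_j}$, which is at most $1/2$ by Theorem~\ref{thm:half}.

Otherwise $\beta_0 > 0$, and $Z(C) + Z_0 > L$ holds exactly when $Z_0$ is up. The probability in (a) is then $p_0 F_R(u_j) + (1 - p_0) F_R(v_j)$. Regard $g$ as an additional high. Eq.~(\ref{eq:FD}) gives $F_R(v_j) \leq F_R(g) \leq F_R(u_j)$. Let $\lambda = \beta_0/(g - u_j)$, and note that $\lambda \leq \beta_0/w_0 = 1 - p_0$. So the probability is at most
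$$
(1 - \lambda) F_R(u_j) + \lambda F_R(g) = \val{Q_j \cdot \frac{z - (g - \beta_0)}{z - g}},
$$
where the equality is Eq.~(\ref{eq:pf}).

This last configuration is $Q_j$ with an extra high $g$ and an extra pivot $g - \beta_0 \in [0,g]$. It still satisfies (H1) and (H2). Its center is $Z(C) + u_j + \beta_0 \geq L/2$. So Theorem~\ref{thm:half} applies again.
\end{proof}

\subsection{Completing the proof}
By Proposition~\ref{prop:reduce}, we may assume that $X_i = w_i B_i$, and that there is at least one variable. Then $Z_i = X_i - \E[X_i]$ is a centered two-point variable with $\gamma_i = \E[X_i]$.

Let $h$ be an index of largest mean. Set $\theta = \gamma_h$ and $W = \sum_{i \neq h} Z_i$. Call a variable $i \neq h$ \emph{big} if $w_i > \theta$, and \emph{small} otherwise.

The event that we must bound is $W + Z_h > \max_i X_i$. Since $X_h - Z_h = \theta$, it is contained in the event $\mathcal E$ that both of the following hold:
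\begin{enumerate}
\item[(B1)] $W > \theta$;
\item[(B2)] $W + Z_h > w_i$ for every big variable $i$ that is up.
\end{enumerate}
We show that $\Pr(\mathcal E) \leq 1/2$, in two parts.

\medskip
\textbf{Part I: merging.} The event $\mathcal E$ depends on the small variables only through their sum. Suppose that two small variables have range less than $\theta/2$. Their sum has mean zero and takes values in an interval of length less than $\theta$. By Proposition~\ref{tech:mix}, it is a mixture of the zero variable and of centered two-point variables with range less than $\theta$. It suffices to bound $\Pr(\mathcal E)$ for each mixture component. So we may replace the two variables by at most one small variable.

After repeating this, at most one variable has range less than $\theta/2$. Call it $Z_0$, and take $Z_0 = 0$ if there is none. Let $I$ index the variables other than $Z_0$ and $Z_h$. Every variable in $I \cup \{h\}$ satisfies Eq.~(\ref{eq:regular}). Indeed, a small variable has $\gamma_i \leq w_i \leq \theta$, the others have $\gamma_i \leq \theta$ by the choice of $h$, and $w_h \geq \theta$.

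\medskip
\textbf{Part II: passing to a chain.} Let $\bA$ be the set of variables in $I$ that are up, so that $W = Z(\bA) + Z_0$. By Theorem~\ref{thm:chains}, we may assume that $\bA \sim \nu_\C$ for a chain $\C$ on $I$, independently of $Z_0$ and $Z_h$.

Let $C$ be the first set of the chain with $Z(C) + \beta_0 > \theta$. If there is none, then (B1) never holds. Otherwise, (B1) implies $\bA \supseteq C$. There are two cases.

Suppose first that $C$ contains no big variable. Then $L(C) = \theta$, and Lemma~\ref{lem:cut}(a) shows that (B1) alone has probability at most $1/2$.

Suppose instead that $C$ contains a big variable. Let $\bA'$ be the set of variables in $I \cup \{h\}$ that are up. On the event $\mathcal E$, some big variable is up, so (B2) gives $W + Z_h > \theta$. Thus $W + Z_h$ exceeds the range of every small variable, and by (B2) it exceeds the range of every big variable that is up. If $h$ is up, then (B1) gives $W + Z_h > \theta + \beta_h = w_h$. Hence $\mathcal E$ implies
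$$
Z(\bA') + Z_0 > L(\bA'),
$$
where $Z$ and $L$ now refer to the family $I \cup \{h\}$. By Lemma~\ref{lem:insert}, the distribution of $\bA'$ is a convex combination of chain distributions. By Lemma~\ref{lem:cut}(b), the displayed event has probability at most $1/2$ under each of them.

In both cases $\Pr(\mathcal E) \leq 1/2$, and Theorem~\ref{thm:main} follows. \qed

\section{Many deletions: Proof of Theorem~\ref{thm:allq}}
\label{sec:allq}
For the upper bounds, we take $X_i = w_i B_i$ as in Proposition~\ref{prop:reduce}, sorted so that $w_1 \geq w_2 \geq \cdots$. Let $T$ be the index of the $q^{\text{th}}$ variable with $B_i = 1$, or the last index if there are fewer than $q$ such variables. Define
$$
U = \sum_{i \leq T} (B_i - p_i), \qquad V = \sum_{i > T} \frac{w_i}{w_T} (B_i - p_i).
$$
If $S^{(q)} > \E[S]$, then $\sum_{i \leq T} B_i = q$ and $S^{(q)} = \sum_{i > T} w_i B_i$. In this case
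$$
V > \sum_{i \leq T} \frac{w_i}{w_T} p_i \geq \sum_{i \leq T} p_i = q - U.
$$
So it suffices to bound $\Pr(U + V > q)$.

For part (a), observe that $U + V = \sum_i c_i (B_i - p_i)$, where each $c_i \in [0,1]$ is determined by $B_1, \dots, B_{i-1}$. This is a martingale with at most $n$ increments, each of which conditionally lies in an interval of length at most $1$. Hoeffding's inequality for such martingales \cite{hoeffding, mcdiarmid} gives $\Pr(U + V > q) \leq e^{-2q^2/n}$.

For part (b), we may assume that $n$ is large. We use the Berry--Esseen theorem \cite[Chapter XVI]{feller} in the following form: if $Y$ is a sum of independent centered variables bounded by $1$ in absolute value, with variance $\sigma^2 > 0$, then $|\Pr(Y > t) - \overline \Phi(t/\sigma)| \leq O(1/\sigma)$ for all $t$. Applied to $n$ fair coins, this gives $\Delta(n,q) \geq \overline \Phi(2q/\sqrt n) - O(n^{-1/2})$.

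If $1 \leq q \leq n^{3/8}$, then Theorem~\ref{thm:main} gives $\Delta(n,q) \leq 1/2 \leq \overline \Phi(2q/\sqrt n) + O(n^{-1/8})$.

Now let $q > n^{3/8}$, and set $t = q - q^{2/3} \geq q/2$. Since $T$ is a bounded stopping time,
$$
\E[U^2] \leq \E \Bigl[ \sum_{i \leq T} p_i \Bigr] = \E \Bigl[ \sum_{i \leq T} B_i \Bigr] \leq q.
$$
Hence $\Pr(U > q^{2/3}) \leq q^{-1/3}$, and it remains to bound $\Pr(V > t)$.

Condition on $T$. Then $V$ is a sum of independent centered variables bounded by $1$, with some variance $\sigma^2 \leq n/4$. If $\sigma \leq q^{2/3}$, Chebyshev's inequality bounds the probability by $4 q^{-2/3}$. Otherwise, the Berry--Esseen theorem bounds it by $\overline \Phi(2t/\sqrt n) + O(q^{-2/3})$. Finally, since $x \overline \Phi'(x)$ is bounded,
$$
\overline \Phi(2t/\sqrt n) - \overline \Phi(2q/\sqrt n) \leq O(\ln (q/t)) = O(q^{-1/3}).
$$
All the error terms are $O(q^{-1/3}) \leq O(n^{-1/8})$. \qed

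\section{Applications}
\label{sec:apps}
We use Harris's inequality \cite{harris}: decreasing events determined by independent random variables are positively correlated. Note that $S^{(1)} = \min_k \sum_{i \neq k} X_i$ is a non-decreasing function of each $X_i$.

\subsection{Medians of sums}
\begin{proof}[Proof of Corollary~\ref{cor:median}]
The events $S^{(1)} \leq \E[S]$ and $\max_i X_i \leq t$ are both decreasing, and together they imply $S \leq \E[S] + t$. So (a) follows from Theorem~\ref{thm:main} and Harris's inequality.

For (b), apply (a) with $t = 1$ to the variables $X_i$ and to the variables $1 - X_i$. This gives $\Pr(S \leq \E[S] + 1) \geq 1/2$ and $\Pr(S \geq \E[S] - 1) \geq 1/2$. Hence the interval of medians of $S$ meets $[\E[S] - 1, \E[S] + 1]$.
\end{proof}

\subsection{Independent rounding with knapsack constraints}
Let $M$ be a non-negative matrix with $m$ rows, and let $y$ be a vector with entries in $[0,1]$ and $My \leq \vec 1$. As in \cite{hpst}, a set of columns is a $q$-additive pseudo-solution for $M$ if it is one for each row separately.

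\begin{corollary}
\label{cor:round}
For such $M$ and $y$, the following hold.
\begin{enumerate}
\item[(a)] Suppose that the columns are partitioned into $n$ blocks, on each of which $y$ sums to $1$. Select one column from each block independently, according to $y$. If $m = 1$, the result is a $1$-additive pseudo-solution with probability at least $1/2$. For any $m$ and $\delta \in (0,1)$, it is a $\bigl\lceil \sqrt{(n/2) \ln(m/\delta)} \bigr\rceil$-additive pseudo-solution with probability at least $1 - \delta$.
\item[(b)] Suppose instead that each column $j$ is selected independently with probability $y_j$. The result is a $1$-additive pseudo-solution with probability at least $2^{-m}$, and this constant is best possible.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), fix a row, and let $X_i$ be the weight of the column selected from block $i$. The first claim is Theorem~\ref{thm:main}. The second follows from Theorem~\ref{thm:allq}(a) and a union bound over the rows.

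For (b), the event for each row is decreasing and has probability at least $1/2$. Harris's inequality gives the bound. For tightness, let the rows be cardinality constraints on $m$ large disjoint sets, each met with equality by $y_j = 1/2$.
\end{proof}

For example, the algorithm \textsc{FullKPR} of \cite{hpst} ends by applying independent selection to a vector that satisfies the knapsack constraints and has $O(t)$ fractional entries. For a single non-negative constraint, the analysis there gives an $O(\sqrt t)$-additive pseudo-solution with constant probability. By Corollary~\ref{cor:round}(a), the output is $1$-additive with probability at least $1/2$, whatever the value of $t$.

\subsection{Lower confidence bounds from few samples}
Suppose that we wish to estimate the total of a non-negative quantity, such as the sum of the degrees in a large network. Divide the population into strata in any fixed way. Sample one member uniformly from each stratum, independently, and let $X_i$ be its value multiplied by the size of the stratum. Then $\E[S]$ is the true total, while the means $\E[X_i]$ are unknown and may be very different from one another.

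By Theorem~\ref{thm:main}, the smallest value of $S - \max_i X_i$ in $k$ independent repetitions is at most the true total with probability at least $1 - 2^{-k}$. This guarantee holds for every sample size and needs no assumption on the tails.

\appendix
\section{Some technical lemmas}
Both facts below are standard, and we include the short proofs.

\begin{proposition}
\label{tech:mix}
The distribution of an integrable random variable $X$ is a mixture of distributions with mean $\E[X]$, each concentrated on at most two points of the support of $X$.
\end{proposition}
\begin{proof}
We may assume that $\E[X] = 0$ and $K = \E[\max(X,0)] > 0$. Let $P$ be the distribution of $X$. With probability $P(\{0\})$, use the point mass at $0$. Otherwise, choose points $x < 0 < y$ according to the measure $K^{-1} (y - x) P(dx) P(dy)$, which has total mass $1 - P(\{0\})$, and use the centered distribution on $\{x,y\}$.

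This distribution gives probability $-x/(y-x)$ to $y$. Integrating over $x$ therefore recovers $P(dy)$ on the positive axis. The negative axis is symmetric.
\end{proof}

\begin{proposition}
\label{tech:osc}
Let $f$ be non-negative and non-increasing on a bounded interval $(0,\ell)$, and let $f(s) \sin s$ be integrable there. Then $\int_0^\ell f(s) \sin s \, ds \geq 0$.
\end{proposition}
\begin{proof}
Extend $f$ by zero to $(0,\infty)$. The integral equals
$$
\sum_{k \geq 0} \int_0^\pi \bigl( f(2k\pi + s) - f(2k\pi + \pi + s) \bigr) \sin s \, ds,
$$
and every term is non-negative.
\end{proof}

\end{document}
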